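\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{The Capacity of Private User Authentication in the Finite Size Regime, with Semi-Honest and Malicious Verifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In private authentication, a trusted certificate authority gives keys to $K$ users, and each user must convince a verifier that he is legitimate without disclosing who he is. Kazempour, Mirmohseni and Aref measure a protocol by its normalized total key rate $R\le 1$, which equals one exactly when the keys are independent and uniform. In their finite size regime, a key has $l_c$ symbols from a field of size $F$, completeness and privacy are perfect, and the soundness error is $1/F$. For one semi-honest verifier they gave an achievable region that does not meet their outer bound.
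We first close this gap: with semi-honest verifiers, $R=1$ is achievable for all parameters, with one server or with any multi-server connection structure.
Our main result is an explicit formula for the single-server capacity region when a stateless user must remain anonymous to a malicious verifier who can run any number of sessions with him (the sessions may be linkable). This region contains the earlier semi-honest achievable region, and it includes $R=1$ if and only if $(1-F^{-l_c})^K\ge 1-1/F$. For $F\ge16$, the same condition is necessary for $R=1$ even if the malicious verifier has only one session, with any number of rounds. For every $F$, the one-session capacity is within $1/(l_c\ln F)$ of our formula. If the sessions of stateless users must also be unlinkable by a malicious verifier, the capacity is $1-(1-1/K)/l_c$.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

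\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{M}{any} networked services need to know that a request comes from a registered user, but have no need to know from which one. Private authentication (PA) asks for a protocol that admits registered users, turns away everybody else, and hides the identity of the user from the server. Giving all users the same key does this, but then one lost key exposes all the others. The question is how close to independent the keys can be.

Under computational assumptions, anonymous authentication is well developed; see \cite{Lindell}. Without such assumptions, Hanaoka et al.\ \cite{Hanaoka} constructed anonymous encryption and group authentication of messages using a trusted initializer. Chou and Yener \cite{Chou} studied message authentication with anonymity over multiple access channels.

The closest work is that of Kazempour, Mirmohseni and Aref \cite{KMA}, who introduced the information-theoretic PA model used here. Its metrics are the normalized total key rate $R$ and the inverse key length $R_c=1/l_c$, where a key consists of $l_c$ symbols of $GF(q^L)$. For $K$ users and one semi-honest verifier, \cite[Theorem 1]{KMA} achieves
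\begin{equation}\label{eq:old}
R\le\begin{cases}
1/K, & l_c=1,\\[2pt]
1-R_c+\dfrac{R_c\log_q P(q^L-1,K)}{KL}, & l_c\ge2,
\end{cases}
\end{equation}
where the second scheme needs $2K+1\le q^L$. The outer bound is $R\le1$. In the finite size regime it is met in \cite{KMA} only by a protocol with several verifiers, each connected to all users. Related work on mutual authentication \cite{AMA} likewise approaches its upper bound as the field grows. It is also observed in \cite{KMA} that, apart from the common-key schemes, the protocols there do not withstand a verifier who sends false helper data. We know of no earlier bound on $R$ that accounts for such a verifier.

\textbf{Our contributions.} We work in the finite size regime, with perfect completeness, perfect privacy and soundness error $1/F$, where $F=q^L$.

For semi-honest verifiers we show that the outer bound is the capacity region, for one verifier (Theorem~\ref{thm:sh}) and for every multi-server connection structure (Theorem~\ref{thm:multi}). The scheme is simple. It shows that, against a semi-honest verifier, privacy does not limit the key rate at all.

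Against a malicious verifier it does, and our main result (Theorem~\ref{thm:main}) gives the exact trade-off when a stateless user may be asked to authenticate any number of times. The resulting region contains \eqref{eq:old}, although the adversary is stronger. Independent uniform keys are possible if and only if
\begin{equation}\label{eq:threshold}
\left(1-F^{-l_c}\right)^K\ge 1-\frac1F .
\end{equation}
Roughly, each key must be $\log_2K$ bits longer than soundness alone requires.

One might hope to avoid this cost by using each key only once. Theorem~\ref{thm:one} shows that for $F\ge16$, condition \eqref{eq:threshold} remains necessary for a single session with any number of rounds. For every $F$, it also determines the one-session capacity up to an additive $1/(l_c\ln F)$. Finally, Theorem~\ref{thm:unlink} gives the capacity region when a malicious verifier must be unable even to link two sessions of a stateless user.

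The ingredients of our schemes are familiar. Sending one secret under several independent one-time pads is the baseline scheme of secure groupcast \cite{Sun}. Having a trusted party hide from the receiver which key belongs to whom is an idea already present in \cite{Hanaoka}. The main new content is the converses and the key distribution that meets them.

\textbf{Organization.} The model is given in Section~\ref{sec:model}, the theorems in Section~\ref{sec:results}, and their proofs in Section~\ref{sec:proofs}. Section~\ref{sec:compare} compares the results and lists their limitations. Two auxiliary lemmas are proved in the appendices.

\textit{Notations}: We write $[K]=\{1,\dots,K\}$, $C_{1:K}=(C_1,\dots,C_K)$ and $P(n,j)=n!/(n-j)!$. The Stirling number $\stir{K}{j}$ counts the partitions of $[K]$ into $j$ nonempty blocks. Equality in distribution is denoted by $\sim$, and $y_+=\max(y,0)$. Entropies are in nats, $h_b$ is the binary entropy function, and $\kl(\alpha\|\epsilon)$ is the divergence between Bernoulli laws with means $\alpha$ and $\epsilon$. The norm $\|A\|_*$ is the sum of the singular values of $A$.

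\section{Problem statement}\label{sec:model}
Let $\mathbb{F}=GF(q^L)$ and $F=q^L$. Secrets lie in $\mathcal{S}=\mathbb{F}$ and keys lie in $\mathcal{C}=\mathbb{F}^{l_c}$. Throughout,
\[
m=|\mathcal{C}|=F^{l_c},\qquad \epsilon=\frac1F,\qquad d=\epsilon m=F^{l_c-1}.
\]

\subsection{Single-server (verifier)}
The parties are a trusted certificate authority (CA), a verifier, $K$ users and an attacker. All links are private. As in \cite{KMA}, there are two phases.

\noindent 1) \textit{Key distribution phase}: The CA draws $(V,C_{1:K})$ from a public distribution with finite support, and gives $C_k\in\mathcal{C}$ to user $k$.

\noindent 2) \textit{Authentication phase}: Each run of this phase is called a \emph{session}. With user $k$ as the prover, it proceeds as follows.

\textbf{S1:} The prover sends a query $Q$, which may depend on his index, his key and his private coins.

\textbf{S2:} The verifier obtains $V$ from the CA.

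\textbf{S3:} The verifier computes a secret and helper data, $(S,M)=f(V,Q)$, and sends $M$.

\textbf{S4:} The prover replies with $\hat S=g^{[k]}(C_k,M,Q)$.

\textbf{S5:} The verifier accepts if and only if $\hat S=S$.

All our schemes have this form. Our converses hold more generally: a session may be any interactive protocol with a finite number of rounds, finite message alphabets, private coins and an arbitrary acceptance rule. Users are \emph{stateless}, meaning that between sessions they keep only their index and key.

\emph{Completeness} requires every user to be accepted with probability one. \emph{Soundness} requires that an attacker, that is, a prover whose strategy is independent of $(V,C_{1:K})$, be accepted in a session with probability at most $\epsilon=1/|\mathcal{S}|$.

The \emph{view} of a verifier consists of $V$, his coins and all messages. A \emph{malicious} verifier receives $V$ and then acts arbitrarily, with unlimited computing power.

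\begin{defi}
We consider four levels of privacy.
\begin{itemize}
\item[(P0)] \emph{Semi-honest privacy:} the law of the honest verifier's view in a session with user $k$ does not depend on $k$.
\item[(P1)] \emph{One-session anonymity:} the same holds for every malicious verifier.
\item[(P2)] \emph{Anonymity:} for every $t$ and every malicious verifier, the law of his view in $t$ sessions with user $k$ does not depend on $k$.
\item[(P3)] \emph{Unlinkability:} for every $t$ and every malicious verifier, the law of his view in sessions with users $k_1,\dots,k_t$ does not depend on $(k_1,\dots,k_t)\in[K]^t$.
\end{itemize}
\end{defi}
Each level implies the preceding one, and (P0) is the perfect privacy constraint of \cite{KMA}. Under (P2) the verifier may notice that two sessions come from one person, but he cannot tell who that person is.

The normalized total key rate and the inverse key length are
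\[
R=\frac{H(C_{1:K})}{K\ln m},\qquad R_c=\frac1{l_c}.
\]
Clearly $R\le1$, with equality exactly for independent uniform keys.

\begin{defi}
A pair $(R,R_c)$ is achievable at a given privacy level if some complete and sound protocol with that privacy level has key length $1/R_c$ and rate at least $R$. The capacity region is the set of achievable pairs.
\end{defi}

\subsection{Multi-server (verifiers)}
There are $N$ verifiers, who do not collude. Verifier $n$ receives $V_n$ and serves a set $\mathcal{N}_n\subseteq[K]$ of users. Each user still has one key. Completeness and privacy are required at verifier $n$ for the users in $\mathcal{N}_n$, and soundness is required at every verifier. In \emph{individual} authentication, a session involves only the verifier being accessed. This is a special case of the \emph{distributed} authentication of \cite{KMA}, in which other verifiers may also send helper data.

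\section{Results}\label{sec:results}
\subsection{Single-server, semi-honest verifier}
\begin{theorem}\label{thm:sh}
For all $K$ and $F$, the capacity region under (P0) is
\begin{equation}\label{eq:full}
\{(R,R_c):\ R_c=1/l_c,\ l_c\ge1,\ R\le1\}.
\end{equation}
\end{theorem}
\begin{remark}
The proof is in Subsection~\ref{sub:sh}. At $R_c=1$, the theorem improves \eqref{eq:old} by a factor of $K$.
\end{remark}

\subsection{Single-server, malicious verifier}
Define
\begin{equation}\label{eq:Phi}
\Phi=\inf_{0<\lambda\le1}\ \ln\!\!\sum_{j=1}^{\min(K,m)}\!\stir{K}{j}P(m,j)\,\lambda^{\,j-d},
\end{equation}
and
\[
R^*=\frac{\Phi}{K\ln m},\qquad
K^*=\left\lfloor\frac{\ln(1-1/F)}{\ln(1-1/m)}\right\rfloor .
\]
Both quantities depend on $l_c$. Condition \eqref{eq:threshold} says that $K\le K^*$. Bernoulli's inequality gives $K^*\ge d$.

\begin{theorem}\label{thm:main}
For all $K$ and $F$, the capacity region under anonymity (P2) is
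\[
\{(R,R_c):\ R_c=1/l_c,\ l_c\ge1,\ R\le R^*\}.
\]
Moreover, $R^*=1$ if and only if $K\le K^*$, and $R^*=1/K$ when $l_c=1$.
\end{theorem}
\begin{remark}
The proof is in Subsection~\ref{sub:main}. It shows that $\Phi$ is the largest entropy of $K$ keys that take, on average, at most $d$ distinct values. In the optimal scheme the verifier learns the set of keys but not their owners.
\end{remark}
\begin{remark}
Whenever the second line of \eqref{eq:old} is defined, $K<F\le d$, so $R^*=1$. Hence this region contains \eqref{eq:old}, and it is strictly larger at those key lengths.
\end{remark}

\subsection{Single-server, malicious verifier with one session}
\begin{theorem}\label{thm:one}
Fix $l_c\ge1$ and require only one-session anonymity (P1).
\begin{itemize}
\item[(a)] If $F\ge16$, then $R=1$ is achievable if and only if $K\le K^*$. For every $F$, it is achievable if $K\le K^*$, and only if $K\le (m-1)/(F-1)$.
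\item[(b)] For every $F$, the supremum $R_1$ of the achievable rates equals $R^*$ if $l_c=1$ or $K\le K^*$. Otherwise
\[
R^*\le R_1\le R^*+\frac{d}{K\ln m}<R^*+\frac1{l_c\ln F}.
\]
\end{itemize}
\end{theorem}
\begin{remark}
The proof is in Subsection~\ref{sub:one}. For every $F$, independent uniform keys are possible when $m\ge KF$ and impossible when $m\le K(F-1)$. A key space of order $KF$ is still needed for such keys when small completeness and privacy errors are allowed; see Remark~\ref{rem:robust}.
\end{remark}

\subsection{Single-server, unlinkable sessions}
\begin{theorem}\label{thm:unlink}
For all $K$ and $F$, the capacity region under (P3) is
\[
\Big\{(R,R_c):\ R_c=\frac1{l_c},\ l_c\ge1,\ R\le1-R_c+\frac{R_c}{K}\Big\}.
\]
\end{theorem}
\begin{remark}
The converse in Subsection~\ref{sub:unlink} uses only two sessions. It shows that the users must share a common secret with at least one symbol of entropy.
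\end{remark}

\subsection{Multi-server}
\begin{theorem}\label{thm:multi}
Let $\mathcal{N}_1,\dots,\mathcal{N}_N$ be arbitrary.
\begin{itemize}
\item[(a)] Under (P0), the capacity region is \eqref{eq:full}, for both individual and distributed authentication.
\item[(b)] For individual authentication under (P2), $R=1$ is achievable if and only if $\max_n|\mathcal{N}_n|\le K^*$. The same holds under (P1) if $F\ge16$.
\end{itemize}
\end{theorem}
\begin{remark}
The proof is in Subsection~\ref{sub:multi}. The region \eqref{eq:full} was obtained in \cite[Theorem 4]{KMA} for distributed authentication with all $\mathcal{N}_n=[K]$.
\end{remark}

\section{Proofs}\label{sec:proofs}
The converses use the following notation. Let $T_k(v,c)$ be the probability that the honest verifier with input $v$ accepts a prover who runs the program of user $k$ with key $c$. Completeness gives
\begin{equation}\label{eq:complete}
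T_k(V,C_k)=1\quad\text{almost surely.}
\end{equation}
An attacker can run the same program with any fixed key, so soundness gives
\begin{equation}\label{eq:sound}
\E\,T_k(V,c)\le\epsilon\quad\text{for all }k\in[K],\ c\in\mathcal{C}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sh} (single-server, semi-honest verifier)}\label{sub:sh}
\textbf{Converse}: $H(C_{1:K})\le K\ln m$.

\noindent\textbf{Achievability} (Scheme 1):

\noindent 1) \textit{Key distribution phase}: The keys are independent and uniform. Let $X_k$ be the first symbol of $C_k$. The CA draws an independent uniform $S\in\mathbb{F}$ and sets $M=(S+X_1,\dots,S+X_K)$ and $V=(S,M)$.

\noindent 2) \textit{Authentication phase}: The query is blank. The verifier sends $M$, and user $k$ returns $\hat S=M_k-X_k$.

\noindent\textit{Completeness}: $\hat S=S$ for every user.

\noindent\textit{Soundness}: Given any value of $S$, the vector $M$ is uniform. Hence $S$ is uniform given $M$, and an attacker succeeds with probability $1/F$.

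\noindent\textit{Privacy}: The honest verifier's view is the same function of $V$ for all users.

The rate is $R=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} (single-server, malicious verifier)}\label{sub:main}
For $\mathbf c\in\mathcal{C}^K$, let $D(\mathbf c)$ be the number of distinct entries of $\mathbf c$. Exactly $\stir{K}{j}P(m,j)$ tuples have $D=j$. Put
\[
Z_\lambda=\sum_{\mathbf c\in\mathcal{C}^K}\lambda^{D(\mathbf c)},\qquad
p_\lambda(\mathbf c)=\frac{\lambda^{D(\mathbf c)}}{Z_\lambda},
\]
so that $\Phi=\inf_{0<\lambda\le1}(\ln Z_\lambda-d\ln\lambda)$.

\smallskip
\noindent\textbf{Converse}: Different users may run different programs, so their keys cannot be compared directly. We compare what the keys make them do.

Let $\mathcal{I}$ be the finite set of pairs $i=(\sigma,\omega)$, where $\sigma$ is a deterministic verifier strategy for one session and $\omega$ is a transcript. Define the \emph{behavior} $u_k(c)\in[0,1]^{\mathcal{I}}$ as follows: its $(\sigma,\omega)$ coordinate is the probability of $\omega$ when $\sigma$ interacts with user $k$ holding key $c$. Let $U_k=u_k(C_k)$.

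\textit{Step 1: no behavior is likely to occur.} Once his input and coins are fixed, the honest verifier is a deterministic strategy whose decision depends on the transcript. Thus $T_k(v,c)$ depends on $(k,c)$ only through $u=u_k(c)$, and we may write it as $T(v,u)$. By \eqref{eq:complete}, $T(V,u)=1$ almost surely on the event $u\in\{U_1,\dots,U_K\}$. By \eqref{eq:sound}, every behavior $u$ therefore satisfies
\begin{equation}\label{eq:rare}
\Prob\big[u\in\{U_1,\dots,U_K\}\big]\le\epsilon .
\end{equation}

\textit{Step 2: the $U_k$ have a common law.} Fix $i_1,\dots,i_t\in\mathcal{I}$, with $i_s=(\sigma_s,\omega_s)$. Consider the verifier who uses $\sigma_s$ in session $s$. Given $C_k$, these sessions are independent, because the user is stateless. So the transcripts $\omega_1,\dots,\omega_t$ appear with probability $\E\prod_{s=1}^tU_k(i_s)$. By (P2) this does not depend on $k$. Hence every polynomial has the same expectation at $U_1,\dots,U_K$. The set of behaviors is finite, and on a finite set the indicator of a point is a polynomial. It follows that $U_1\sim\dots\sim U_K$.

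\textit{Step 3: passing to a single program.} Let $\nu_k(u)=|u_k^{-1}(u)|$, and choose $j$ to maximize $\E\ln\nu_j(U_j)$. By Step 2, each set $u_j^{-1}(U_k)$ is almost surely nonempty. Given $U_{1:K}$, draw $C'_k$ uniformly from $u_j^{-1}(U_k)$, independently over $k$. The tuple $U_{1:K}$ is a function of $C_{1:K}$ and also of $C'_{1:K}$. Therefore
\begin{align*}
H(C_{1:K})&\le H(U_{1:K})+\sum_k\E\ln\nu_k(U_k)\\
&\stackrel{(a)}{\le} H(U_{1:K})+\sum_k\E\ln\nu_j(U_k)=H(C'_{1:K}),
\end{align*}
where (a) uses the choice of $j$ and $U_k\sim U_j$. If $c$ occurs among $C'_{1:K}$, then $u_j(c)$ occurs among $U_{1:K}$. Summing \eqref{eq:rare} over $c\in\mathcal{C}$ gives $\E D(C'_{1:K})\le\epsilon m=d$.

\textit{Step 4: maximum entropy.} For $0<\lambda\le1$, nonnegativity of divergence gives
\begin{align*}
H(C'_{1:K})&\le-\E\ln p_\lambda(C'_{1:K})\\
&=\ln Z_\lambda-\E D(C'_{1:K})\ln\lambda\le\ln Z_\lambda-d\ln\lambda .
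\end{align*}
Thus $H(C_{1:K})\le\Phi$.

\smallskip
\noindent\textbf{Achievability} (Scheme 2):

\noindent 1) \textit{Key distribution phase}: For independent uniform keys, $\E D=m(1-(1-1/m)^K)$. This is at most $d$ exactly when $K\le K^*$. The law of the keys is chosen as follows.
\begin{itemize}
\item If $K\le K^*$, use $p_1$. Its entropy is $K\ln m\ge\Phi$.
\item If $K>K^*$ and $d>1$, the mean of $D$ under $p_\lambda$ is continuous in $\lambda$, tends to $1$ as $\lambda\to0$, and exceeds $d$ at $\lambda=1$. Use a $p_\lambda$ for which it equals $d$. The entropy is $\ln Z_\lambda-d\ln\lambda\ge\Phi$.
\item If $K>K^*$ and $d=1$, give all users the same uniform key. The entropy is $\ln m$, which equals $\Phi$ because $Z_\lambda/\lambda$ decreases to $m$ as $\lambda\downarrow0$.
\end{itemize}
In each case $\E D\le d$, and the law is invariant under permutations of the users and under permutations of $\mathcal{C}$. Let $\mathcal{A}=\{C_1,\dots,C_K\}$, regarded as an unordered set. For every $c$,
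\[
\Prob[c\in\mathcal{A}]=\gamma:=\E D/m\le\epsilon .
\]
The CA also draws an independent $S'\in\mathbb{F}$. It equals $0$ with probability $(\epsilon-\gamma)/(1-\gamma)$, and each nonzero value with probability $\epsilon/(1-\gamma)$. Set $V=(\mathcal{A},S')$.

\noindent 2) \textit{Authentication phase}:

\textbf{S1:} User $k$ sends $Q=C_k$.

\textbf{S2:} The verifier obtains $V$.

\textbf{S3:} He sets $S=0$ if $Q\in\mathcal{A}$, and $S=S'$ otherwise. The helper data is empty.

\textbf{S4:} The user sends $\hat S=0$.

\textbf{S5:} The verifier accepts if and only if $\hat S=S$.

\noindent\textit{Completeness}: $C_k\in\mathcal{A}$, so $S=\hat S=0$.

\noindent\textit{Soundness}: For any fixed query, $S$ takes each nonzero value with probability $(1-\gamma)\cdot\epsilon/(1-\gamma)=\epsilon$, so $S$ is uniform. The attacker receives nothing, and succeeds with probability $\epsilon$.

\noindent\textit{Privacy}: The keys are exchangeable and $\mathcal{A}$ is a symmetric function of them. Hence $(V,C_k)\sim(V,C_1)$. All users run the same program, so the view of any verifier in any number of sessions has a law that does not depend on $k$.

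The rate is at least $R^*$, and by the converse it equals $R^*$. The chosen law is uniform exactly when $K\le K^*$, so $R^*=1$ exactly in that case. If $l_c=1$, then $\Phi=\ln m$ and $R^*=1/K$. \hfill$\square$

\begin{remark}[Scheme 3]\label{rem:blank}
For $K\le d$, the rate $R=1$ is achievable under (P2) with a blank query, as in the single-server schemes of \cite{KMA}. Call a map $M:\mathcal{C}\to\mathbb{F}$ balanced if every value has $d$ preimages. Draw independent uniform keys, and then draw $M$ uniformly among the balanced maps that are constant on $\mathcal{A}$. Let $S$ be that constant and let $V=(S,M)$. The verifier sends $M$, and the user returns $M(C_k)$.

Completeness is clear, and (P2) follows as above. For every permutation $\pi$ of $\mathcal{C}$ we have $(S,M\circ\pi)\sim(S,M)$. These permutations act transitively on the balanced maps, so $M$ is independent of $S$. Also, $S$ is uniform by symmetry of the values. This proves soundness. The view of an honest verifier is a function of $V$ alone, so he cannot even link sessions.
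\end{remark}

\subsection{Proof of Theorem~\ref{thm:one} (single-server, one session)}\label{sub:one}
\textbf{Achievability}: (P2) implies (P1), so Scheme 2 applies.

\smallskip
\noindent\textbf{Converse for (a)}: One session no longer identifies the law of a user's behavior. Instead, anonymity gives $K$ factorizations of one matrix. From them we find a key whose acceptance probability depends strongly on the users' keys, on average over the users. Independence of the keys limits this dependence.

We use two classical inequalities \cite[Section 3.3]{HJ}. Let $X,Y$ be square matrices of the same size. Write $\lambda_i(\cdot)$ for eigenvalues, with algebraic multiplicity, and $s_i(\cdot)$ for singular values, in decreasing order. For every $p>0$, Weyl's inequality states that $\sum_i|\lambda_i(X)|^p\le\sum_is_i(X)^p$, and Horn's states that $\sum_is_i(XY)^p\le\sum_i(s_i(X)s_i(Y))^p$. With $p=1/2$ and the arithmetic--geometric mean inequality, they give
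\begin{equation}\label{eq:WH}
\sum_i|\lambda_i(XY)|^{1/2}\le\tfrac12\big(\|X\|_*+\|Y\|_*\big).
\end{equation}

Suppose that $R=1$, so that the keys are independent and uniform. Let $\mathcal{V}$ be the support of $V$.

\textit{Step 1: a matrix common to all users.} Regard $T_k$ as a $\mathcal{V}\times\mathcal{C}$ matrix, and define the $\mathcal{C}\times\mathcal{V}$ matrix
\[
B_k(c,v')=\Prob[C_k=c,\,V=v']-\tfrac1m\Prob[V=v'].
\]
Fix $v\in\mathcal{V}$. A malicious verifier may run the honest algorithm on input $v$, whatever $V$ he received. With user $k$, the probability that $V=v'$ and this run accepts is $\sum_cT_k(v,c)\Prob[C_k=c,V=v']$. By (P1) it does not depend on $k$. Neither does its sum over $v'$, which is $\frac1m\sum_cT_k(v,c)$. Hence
\[
G=T_kB_k\quad\text{is the same matrix for all }k.
\]
By \eqref{eq:complete} and \eqref{eq:sound},
\begin{equation}\label{eq:trace}
\tr G=\E\,T_k(V,C_k)-\frac1m\sum_c\E\,T_k(V,c)\ge1-\epsilon .
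\end{equation}

\textit{Step 2: finding the key.} For $j,k\in[K]$ and $c'\in\mathcal{C}$, let $\sigma_k(j,c')$ be the standard deviation of $\E[T_j(V,c')\mid C_k]$. The $m\times m$ matrix $A_{kj}=B_kT_j$ has entries
\[
A_{kj}(c,c')=\tfrac1m\big(\E[T_j(V,c')\mid C_k=c]-\E\,T_j(V,c')\big).
\]
So its column $c'$ has Euclidean norm $\sigma_k(j,c')/\sqrt m$.

Let $\Pi=I-\frac1m\one\one^{\mathsf T}$, whose rows have norm $\sqrt{1-1/m}$. The product $A_{kj}\Pi$ is the sum over $c'$ of column $c'$ of $A_{kj}$ times row $c'$ of $\Pi$. The triangle inequality gives
\begin{equation}\label{eq:nuclear}
\|A_{kj}\Pi\|_*\le\frac{\sqrt{m-1}}{m}\sum_{c'}\sigma_k(j,c').
\end{equation}
The columns of $B_k$ sum to zero, so $\Pi B_k=B_k$ and
\[
G^2=(T_k\Pi)(B_kT_j\Pi B_j).
\]
Exchanging the two factors preserves the nonzero eigenvalues and their multiplicities, and gives $(A_{kj}\Pi)(A_{jk}\Pi)$. By \eqref{eq:trace} and \eqref{eq:WH},
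\begin{align*}
1-\epsilon&\le\sum_i|\lambda_i(G)|=\sum_i|\lambda_i(G^2)|^{1/2}\\
&\le\tfrac12\big(\|A_{kj}\Pi\|_*+\|A_{jk}\Pi\|_*\big).
\end{align*}
Average this over $(j,k)\in[K]^2$ and apply \eqref{eq:nuclear}. We find a pair $(j,c')$ for which the numbers $\sigma_k=\sigma_k(j,c')$ satisfy
\begin{equation}\label{eq:lower}
\bar\sigma:=\frac1K\sum_k\sigma_k\ge\frac{1-\epsilon}{\sqrt{m-1}} .
\end{equation}

\textit{Step 3: using independence.} For this pair let
\[
g=1-\E[T_j(V,c')\mid C_{1:K}]\in[0,1],\qquad a=\E g .
\]
Then $a\ge1-\epsilon\ge1/2$ by \eqref{eq:sound}, and $\Var(\E[g\mid C_k])=\sigma_k^2$. The variables $\E[g\mid C_k]-a$ are projections of $g-a$ onto mutually orthogonal subspaces. Therefore
\[
K\bar\sigma^2\le\sum_k\sigma_k^2\le\Var g\le a(1-a)\le\epsilon(1-\epsilon).
\]
Together with \eqref{eq:lower}, this gives $K\le(m-1)\epsilon/(1-\epsilon)=(m-1)/(F-1)$.

Now let $F\ge16$, so that $a\ge15/16$. Each $\sigma_k/a$ lies in $[0,1]$, where $y\mapsto\ln(1+y^2)$ is convex. Jensen's inequality and Lemma~\ref{lem:product} in Appendix~\ref{app:product} give
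\[
\Big(1+\frac{\bar\sigma^2}{a^2}\Big)^K\le\prod_k\Big(1+\frac{\sigma_k^2}{a^2}\Big)\le\frac1a .
\]
Thus $\bar\sigma^2\le a^2(a^{-1/K}-1)$. The derivative of the right side in $a$ is $2a\big((1-\frac1{2K})a^{-1/K}-1\big)$, which is nonpositive for $a\ge e^{-1/2}$. We may therefore replace $a$ by $1-\epsilon$. With \eqref{eq:lower}, we obtain
\[
\frac1{m-1}\le(1-\epsilon)^{-1/K}-1 .
\]
This is $(1-1/m)^K\ge1-\epsilon$, that is, $K\le K^*$.

\smallskip
\noindent\textbf{Converse for (b)}: If $K\le K^*$, then $R^*=1$ and there is nothing to prove. Otherwise apply Lemma~\ref{lem:support} in Appendix~\ref{app:support} with $\eta=\delta=0$. It gives a random set $W\subseteq\mathcal{C}$ that contains $C_1$ almost surely, with $\Prob[c\in W]\le\epsilon$ for all $c$ and $H(C_k\mid W)\le\ln d$ for all $k$. Hence
\begin{equation}\label{eq:HW}
H(C_{1:K})\le H(W)+K\ln d .
\end{equation}
If $l_c=1$, then $\E|W|\le d=1$. This forces $W=\{C_1\}$ almost surely, and \eqref{eq:HW} gives $R\le1/K=R^*$.

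In general $H(W)\le m\,h_b(\epsilon)$, by subadditivity over the $m$ membership indicators. Since $K>K^*\ge d$, we can count the tuples whose first $d$ entries are distinct and whose other entries are among those $d$. Each contributes $1$ to $Z_\lambda\lambda^{-d}$, so $\Phi\ge\ln P(m,d)+(K-d)\ln d$. Also
\[
\ln P(m,d)\ge\int_{m-d}^m\ln y\,\mathrm{d}y=m\,h_b(\epsilon)+d\ln d-d .
\]
Combining these bounds with \eqref{eq:HW} gives $H(C_{1:K})\le\Phi+d$. Divide by $K\ln m$ and use $d<K$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unlink} (single-server, unlinkable sessions)}\label{sub:unlink}
\textbf{Converse}: Use the behaviors of Subsection~\ref{sub:main}. Fix $i=(\sigma,\omega)$, and let the verifier use $\sigma$ in two sessions with users $j$ and $k$, who may coincide. Both transcripts equal $\omega$ with probability $\E[U_j(i)U_k(i)]$. By (P3) this does not depend on $(j,k)$, so $\E(U_j(i)-U_k(i))^2=0$. Hence all the $U_k$ almost surely equal one variable $U$, which is a function of each key. By \eqref{eq:rare}, $H(U)\ge\ln F$. Therefore
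\begin{align*}
H(C_{1:K})&\le H(U)+\sum_k\big(H(C_k)-H(U)\big)\\
&\le K\ln m-(K-1)\ln F ,
\end{align*}
which is the stated bound.

\noindent\textbf{Achievability}: Pad the common-key scheme of \cite{KMA}. Let $C_k=(S,Y_k)$ and $V=S$, where $S\in\mathbb{F}$ and $Y_1,\dots,Y_K\in\mathbb{F}^{l_c-1}$ are independent and uniform. The query and the helper data are empty, and every user replies $S$, whatever he receives. This is complete, sound and unlinkable, and it meets the bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:multi} (multi-server)}\label{sub:multi}
(a) Generate the keys and $S$ as in Scheme 1, and let $V_n=(S,(S+X_k)_{k\in\mathcal{N}_n})$. Each verifier runs Scheme 1 with his own users, so completeness and privacy hold. The helper data of all verifiers together is independent of $S$, so soundness holds. The converse is $R\le1$.

(b) \textbf{Achievability}: Draw independent uniform keys. Each verifier runs Scheme 2 with the set $\{C_k:k\in\mathcal{N}_n\}$, which is possible because $|\mathcal{N}_n|\le K^*$.

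\textbf{Converse}: If $R=1$, then verifier $n$ and the users in $\mathcal{N}_n$ form a single-server protocol with independent uniform keys. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:one}(a). \hfill$\square$

\section{Comparison and concluding remarks}\label{sec:compare}
\subsection{Comparison}
Table~\ref{tab} collects the single-server results. The common-key scheme of \cite{KMA} turns out to be optimal at $l_c=1$ under each of (P1)--(P3), although it is far from optimal under (P0).

\begin{table}[ht]
\centering
\caption{Single-server key rates for $K\ge2$.}\label{tab}
\begin{tabular}{lll}
\hline
Privacy & Rate & $R=1$ achieved\\
\hline
(P0), schemes of \cite{KMA} & see \eqref{eq:old} & never\\
(P0), capacity & $1$ & always\\
(P1), capacity & $R^*$ to $R^*+1/\ln m$ & iff $K\le K^*$ ($F\ge16$)\\
(P2), capacity & $R^*$ & iff $K\le K^*$\\
(P3), capacity & $1-R_c+R_c/K$ & never\\
\hline
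\end{tabular}
\end{table}

\begin{example}
Let $F=16$ and $l_c=2$. The polynomial scheme of \cite{KMA} serves at most $7$ users. For $K=7$ it has $R\approx0.946$ against a semi-honest verifier. Scheme 2 has $R=1$ against a malicious verifier for up to $16$ users, and with $l_c=3$ for up to $264$ users. By Theorem~\ref{thm:one}, neither number can be increased, even for one session.
\end{example}

\subsection{Limitations}
The results concern the key rate. We do not minimize communication, and the helper data of Scheme 3 is long. As in \cite{KMA}, soundness refers to attackers who hold no key and see no other sessions. In Scheme 1, a user learns the first symbol of the other keys from the helper data, whereas Scheme 2 sends no helper data at all. On the other hand, in Scheme 2 even an honest verifier can link sessions. Our schemes do not provide auditing, which the distributed protocol of \cite{KMA} does.

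\subsection{Open questions}
Under (P1), we have not determined the exact capacity when $l_c\ge2$ and $K>K^*$, or the exact threshold for $R=1$ when $l_c\ge2$ and $F<16$. We do not know whether (P1) ever permits a higher rate than (P2). The full multi-server region with malicious verifiers also remains open.

\appendices
\section{A bound on conditional expectations}\label{app:product}
The next lemma sharpens the orthogonality bound used in Subsection~\ref{sub:one}. It holds with equality for indicators of product sets. For $K=2$ it is closely related to the Ahlswede--Katona problem on sums of squared degrees \cite{AK}. The proof rounds each conditional expectation to two values and controls the error by a fourth moment, in the spirit of the Friedgut--Kalai--Naor theorem and its extensions \cite{FKN,JOW}.

\begin{lemma}\label{lem:product}
Let $X_1,\dots,X_K$ be independent and finitely valued. Let $g=g(X_{1:K})\in[0,1]$ have mean $a\ge15/16$, and let $\sigma_k^2=\Var(\E[g\mid X_k])$. Then
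\[
\prod_{k=1}^K\Big(1+\frac{\sigma_k^2}{a^2}\Big)\le\frac1a .
\]
\end{lemma}
\begin{IEEEproof}
Let $h_k=\E[g\mid X_k]/a$ and $\mu_k=\E h_k^2=1+\sigma_k^2/a^2$. Then $0\le h_k\le16/15$ and $\E h_k=1$. By orthogonality,
\begin{equation}\label{eq:bessel}
\sum_k(\mu_k-1)\le\frac{\Var g}{a^2}\le\frac{1-a}{a}\le\frac1{15}.
\end{equation}

\textit{Step 1: rounding.} Let $I_k=\one\{h_k<1/3\}$ and $J=\sum_kI_k$. Put
\begin{gather*}
\pi_k=\E I_k,\qquad \rho_k=1-\pi_k,\qquad \beta_k=\E[h_kI_k]\le\pi_k/3,\\
\beta=\sum_k\beta_k,\qquad b=\Prob[J=0]=\prod_k\rho_k,\qquad r=\frac ba .
\end{gather*}
From $1=\E h_k\le\frac13\pi_k+\frac{16}{15}(1-\pi_k)$ we get $\rho_k\ge10/11$. Since $y\le\frac34(1-y)^2$ on $[0,1/3]$, \eqref{eq:bessel} gives $\beta\le1/20$. Also $\E[gJ]=a\beta$, so $a\le b+a\beta$. In summary,
\begin{equation}\label{eq:range}
0\le\beta\le\tfrac1{20},\qquad 1-\beta\le r\le\tfrac{16}{15}.
\end{equation}
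Let $x_k=\rho_k\mu_k-1$ and $x=\sum_kx_k$. It suffices to prove $x\le\ln r$, because then
\[
\ln\Big(b\prod_k\mu_k\Big)=\sum_k\ln(1+x_k)\le x\le\ln\frac ba .
\]

\textit{Step 2: the rounding errors.} Let $Y_k=\rho_kh_k-(1-I_k)$ and $Y=\sum_kY_k$. The $Y_k$ are independent and have mean zero. If $I_k=1$, then $0\le Y_k\le\frac13$. If $I_k=0$, then $-\frac{23}{33}\le Y_k\le\frac1{15}$. Thus $|Y_k|\le0.7$. Direct computation gives
\[
\E[h_kY_k]=x_k+\beta_k,\qquad \E[(1-I_k)Y_k]=-\rho_k\beta_k ,
\]
and hence $\E Y_k^2=\rho_k(x_k+2\beta_k)$. The same two identities give
\begin{equation}\label{eq:ident}
\E[gY]=a(x+\beta),\qquad \E\big[Y\one\{J=0\}\big]=-b\beta .
\end{equation}
Furthermore,
\[
0\le x_k+2\beta_k=\rho_k(\mu_k-1)-\pi_k+2\beta_k\le(\mu_k-1)-\beta_k .
\]
So $w=x+2\beta$ satisfies $\sum_k\E Y_k^2\le w\le\frac1{15}-\beta$. By independence,
\begin{equation}\label{eq:fourth}
\E Y^4\le0.49\,w+3w^2\le(0.69-3\beta)\,w .
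\end{equation}

\textit{Step 3: a tail bound.} Put
\[
\tau=\frac3{4r},\qquad \tau'=r+\frac12-\frac3{4r},\qquad \tau_0=0.7-0.8\beta>0 .
\]
By \eqref{eq:range}, $\tau\ge45/64\ge\tau_0$. Since $\tau'$ increases with $r$,
\[
\tau'\ge\frac34-\beta-\frac{3\beta}{4(1-\beta)}\ge0.75-1.8\beta\ge\tau_0 .
\]
By convexity of the cube on the positive axis,
\[
\tau_0^3\ge0.343-1.176\beta\ge0.45\,(0.69-3\beta).
\]
For $y>0$, the ratio $(y-\tau_0)/y^4$ is largest at $y=4\tau_0/3$, where it equals $27/(256\tau_0^3)$. With \eqref{eq:fourth}, this gives
\begin{equation}\label{eq:tail}
\E(|Y|-\tau_0)_+\le\frac{27\,w}{256\cdot0.45}=\frac{15}{64}w\le\frac a4(x+2\beta).
\end{equation}

\textit{Step 4: conclusion.} Let $\Lambda=Y+\tau-(\tau+\tau')J$. If $J=0$, then $\Lambda_+=(Y+\tau)+(-Y-\tau)_+$. If $J\ge1$, then $\Lambda_+\le(Y-\tau')_+$. As $0\le g\le1$, in both cases
\[
g\Lambda\le\Lambda_+\le(Y+\tau)\one\{J=0\}+(|Y|-\tau_0)_+ .
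\]
Take expectations, use \eqref{eq:ident}, \eqref{eq:tail} and $\E[gJ]=a\beta$, and divide by $a$:
\[
x+\beta+\tau-\big(r+\tfrac12\big)\beta\le r(\tau-\beta)+\tfrac14(x+2\beta).
\]
The terms in $\beta$ cancel, leaving $\frac34x\le(r-1)\tau$. Hence $x\le1-1/r\le\ln r$.
\end{IEEEproof}

\section{A bound that allows errors}\label{app:support}
\begin{lemma}\label{lem:support}
Consider a sound protocol in which each user is rejected with probability at most $\eta$. Suppose that, for every malicious verifier, the views in one session with any two users are within total variation distance $\delta$. Let $\alpha=1-2\sqrt\eta-\delta$, and assume $\alpha\ge\epsilon$. Then there is a random set $W\subseteq\mathcal{C}$, determined by $V$, such that for all $c$ and $k$,
\begin{gather*}
\Prob[c\in W]\le\frac{\epsilon}{1-\sqrt\eta},\qquad \Prob[C_1\notin W]\le\sqrt\eta,\\
H(C_k\mid W)\le\ln m-\kl(\alpha\|\epsilon).
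\end{gather*}
\end{lemma}
\begin{IEEEproof}
Let $W(v)=\{c:T_1(v,c)\ge1-\sqrt\eta\}$ and $W=W(V)$. The first bound follows from \eqref{eq:sound} and Markov's inequality. The second follows in the same way from $\E[1-T_1(V,C_1)]\le\eta$.

Consider the malicious verifier who computes $W$, draws a fresh $V'$ from the law of $V$ given $W$, and runs the honest algorithm on $V'$. Then $V'\sim V$ and $W(V')=W$, and $C_k\to W\to V'$ is a Markov chain. Hence $H(C_k\mid V')=H(C_k\mid W)$.

This verifier accepts user $1$ with probability at least $(1-\sqrt\eta)\Prob[C_1\in W]\ge1-2\sqrt\eta$. By the privacy assumption, $\E\,T_k(V',C_k)\ge\alpha$ for every $k$. If $C_k$ is replaced by an independent uniform key, the expectation is at most $\epsilon$ by \eqref{eq:sound}. The divergence between these two joint laws of $V'$ and the key is $\ln m-H(C_k\mid V')$. By data processing, it is at least $\kl(\alpha\|\epsilon)$.
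\end{IEEEproof}

\begin{remark}\label{rem:robust}
Let $\epsilon'=\epsilon/(1-\sqrt\eta)$, and suppose that $\epsilon'\le1/2$. The lemma gives
\[
H(C_{1:K})\le m\,h_b(\epsilon')+K\ln m-K\kl(\alpha\|\epsilon).
\]
Independent uniform keys therefore require $m\ge K\kl(\alpha\|\epsilon)/h_b(\epsilon')$. For fixed $\eta$ and $\delta$ with $\alpha>0$, the right side is $\big(\alpha(1-\sqrt\eta)+o(1)\big)KF$ as $F\to\infty$.
\end{remark}

\end{document}
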